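# The Bond Dimension of Sample-Efficient Measurements for Quantum State Tomography in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-qudit state represented by a matrix product operator (MPO) of fixed bond dimension can be recovered to Frobenius error $\epsilon$ from $O(n\log n/\epsilon^2)$ copies, using a spherical design of sufficiently high order. The elements of such a measurement have exponentially large bond dimension. Product measurements have bond dimension one, but need exponentially many copies for some MPO states. How large must the bond dimension of the *measurement* be?

We answer this question for nonadaptive single-copy measurements. If every measurement operator has bond dimension at most $R$, the optimal number of copies is $\exp(\Theta(n/\sqrt R))/\epsilon^2$, up to a factor $O(n\log n)$. The lower bound allows measurement operators of any rank and holds already for pure matrix product states of bond dimension four. Polynomial sample complexity is therefore possible exactly when $R=\Omega(n^2/\log^2 n)$. We also show that the rate of spherical designs is attainable at all accuracies exactly when $R=\Omega(n^2)$. For a device that reads the qudits one at a time, these results determine the required quantum memory up to an additive constant number of qubits.

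## I. Introduction

Quantum state tomography (QST) estimates a density matrix $\rho\in\mathbb C^{d^n\times d^n}$ by measuring $M$ copies of it. A measurement is a positive operator-valued measure (POVM), that is, a family of positive semidefinite (PSD) matrices $A_1,\dots,A_K$ with sum $I$. Its outcome distribution is $\mathcal A(\rho)=(\operatorname{tr}(A_k\rho))_{k\le K}$. General states need exponentially many copies, so scalable QST relies on structure. In one dimension the standard model is the MPO

$$\rho(i_1\cdots i_n,j_1\cdots j_n)=X_1^{i_1,j_1}X_2^{i_2,j_2}\cdots X_n^{i_n,j_n},\tag{1}$$

whose factors have size at most $r\times r$. The first factor is a row and the last is a column. The least such $r$ is the *bond dimension*.

Improving on [2], Qin, Jameson, Goldar, Wakin, Gong and Zhu [1] showed that one fixed POVM recovers every such state from $O(nd^2r^2\log n/\epsilon^2)$ copies. Their POVM is a spherical $t$-design with $t$ sufficiently large. They also observe that outcome probabilities can be evaluated efficiently when the $A_k$ are themselves MPOs, and their experiments use products of single-qubit symmetric informationally complete (SIC) POVMs. These two choices are far apart. A design contains vectors of exponential Schmidt rank, whereas the local SIC-POVM has exponentially small Fisher information about the phase of a GHZ state [3].

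Work on classical shadows [5] provides intermediate measurements through circuits of logarithmic depth [6]–[8]. The strongest guarantee we know is that of Cho, Oh and Kim [8]. They match the variance of global Clifford shadows with two layers of $k$-qubit blocks, where $k2^{k/2}=\Omega(n)$. The resulting POVM has polynomial bond dimension, although the bound obtained by counting wires is no better than $(n/\log n)^4$. In the other direction, logarithmic depth is necessary for approximate designs in one dimension [7]. That fact does not bound the cost of tomography, since a good measurement need not be an approximate design [8].

### A. Main contributions

We consider two questions about POVMs whose elements have bond dimension at most $R$.

1. *How many copies does the best such POVM need in order to recover every MPO state?*
2. *At what value of $R$ does it become as sample efficient as a spherical design?*

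**Table I.** Copies needed for Frobenius error $\epsilon$, with $d$ and $r\ge16$ fixed.

| POVM | Bond dimension of elements | Number of copies |
|---|---|---|
| Local SIC [3] | $1$ | exponential in $n$ (Cramér–Rao bound) |
| High-order design [1] | exponential in $n$ | $O(n\log n/\epsilon^2)$ |
| Sequential POVM (Theorem 1) | $\le R$ | $O(e^{96n/\sqrt R}\,n\log n/\epsilon^2)$ |
| Every POVM (Theorem 2) | $\le R$ | $\Omega(e^{cn/\sqrt R}/\epsilon^2)$ |
| Every POVM, small $\epsilon$ (Theorem 2) | $\le R$ | $\Omega(e^{cn/\sqrt R}\,n\log n/\epsilon^2)$ |

*Our first contribution is a POVM, for every $R$, that preserves the Frobenius distance between any two states up to a factor $e^{-O(1+n/\sqrt R)}$.* This interpolates between the bound of Ambainis and Emerson for global 4-designs [10] and that of Lancien and Winter for product measurements [11]. Like them, we use the fourth moment method. Yatracos' estimator [15] then gives the recovery guarantee.

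*Our second and main contribution is a lower bound with the same exponent, up to a constant, for every POVM of bond dimension $R$.* The ratio of system size to bond dimension is known to govern the overlap statistics of *random* matrix product states [9]. Here we need a first-moment bound for *every* MPO. Second moments can be dominated by rare events, and a PSD MPO need not split into pure states of small bond dimension, so the random calculation does not transfer. One step of our proof counts domain walls in a sum of purities, in the spirit of [12]. The associated picture of gradual purification by measurement appears in [18].

The results concern measurements chosen before any data are seen. We do not address the running time of the estimator or the optimal dependence on $d$ and $r$. The constants are not optimized, and the constant $c$ in our proof is very small.

### B. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm. Standard basis vectors are $e_x$, the swap operator is $\mathbb F$, and $[j]=\{1,\dots,j\}$ with $[0]=\emptyset$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

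The bond dimension of an operator equals its largest operator Schmidt rank across the cuts of the chain [4]. The bond dimension of a vector, viewed as a matrix product state (MPS), is its largest Schmidt rank. If $w$ has bond dimension $\chi$, then $ww^\dagger$ has bond dimension $\chi^2$. We denote by $\mathbb S_r$ the compact set of density matrices of bond dimension at most $r$. Throughout, $n\ge4$ and $d\ge2$.

## II. POVMs with Bounded Bond Dimension

**Definition 1.** A POVM has *bond dimension at most $R$* if each of its elements does. The ranks and the number of the elements are unrestricted.

**Sequential POVM.** Our construction reverses the sequential preparation of an MPS [13]. A weighted unitary 4-design is a distribution under which $U^{\otimes4}\otimes\bar U^{\otimes4}$ has its Haar mean. Finitely supported ones exist in every dimension, by Carathéodory's theorem.

Start with a memory $\mathbb C^\chi$ in the state $e_1$. For $j=1,\dots,n$, apply an independent 4-design unitary $U_j$ to the memory and qudit $j$, and then measure that qudit in the standard basis. Finally, apply a 4-design unitary $U_{n+1}$ to the memory and measure it. The outcome records all unitaries and all results $x_j$.

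Put $T_j^{i}=(I\otimes e_{x_j}^\dagger)U_j(I\otimes e_i)\in\mathbb C^{\chi\times\chi}$. The corresponding POVM element is the probability of the chosen unitaries times $ww^\dagger$, where

$$\overline{w(i_1\cdots i_n)}=e_{x_{n+1}}^\dagger U_{n+1}T_n^{i_n}\cdots T_1^{i_1}e_1 .$$

Hence this POVM has bond dimension at most $\chi^2$.

**Lemma 1 (Stable embedding).** *For every $\chi\ge1$ and every Hermitian $\Delta$, the sequential POVM satisfies*

$$\|\mathcal A(\Delta)\|_1\ge e^{-24(1+n/\chi)}\|\Delta\|_F .$$

The proof is in Appendix A.

**Arbitrary POVMs.** Our main technical result shows that a loss of this form is unavoidable.

**Lemma 2 (Decay of coherences).** *There is a universal $c_0>0$ with the following property. For all $m,R\ge1$ there is a random unit vector $a$ on $m$ qubits, always of bond dimension at most two, such that every operator $X$ of bond dimension at most $R$ satisfies*

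$$2^m\,\mathbb E|a^\dagger Xb|\le2e^{-c_0m/\sqrt R}\,\|X\|_1 .\tag{2}$$

*Here $b$ is an independent copy of $a$.*

The proof is in Appendix B. The vector $a$ is a product over windows of $O(\log 2R)$ qubits. In each window it consists of a random basis state or GHZ-type state, followed by $\ell\approx\log_{12}\sqrt R$ random single-qubit states. We show that each window contracts the normalized trace norm by a factor $1-\Omega((\ell+1)/\sqrt R)$. The GHZ-type part detects the rank constraint at a cut, and the single-qubit part makes the contributions of $\ell+1$ cuts add up.

## III. Stable Recovery of Matrix Product Operators

**Main results.** Let $\hat p$ be the empirical distribution of $M$ outcomes. Let $\mathcal Y$ be the family of sets $\{k:\operatorname{tr}A_k(\rho-\sigma)>0\}$ with $\rho,\sigma\in\mathbb S_r$. We use the minimum distance estimator [15]

$$\hat\rho\in\arg\min_{\rho\in\mathbb S_r}\ \max_{Y\in\mathcal Y}\Big|\sum_{k\in Y}\big(\operatorname{tr}(A_k\rho)-\hat p_k\big)\Big| .\tag{3}$$

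**Theorem 1 (Stable recovery).** *Measure $M$ copies of $\rho^\star\in\mathbb S_r$ with the sequential POVM for $\chi=\lfloor\sqrt R\rfloor$. With probability at least $1-e^{-nd^2r^2\log n}$,*

$$\|\hat\rho-\rho^\star\|_F\lesssim e^{48n/\sqrt R}\sqrt{\frac{nd^2r^2\log n}{M}} .$$

The proof is in Appendix C. No uniformity or incoherence condition is needed.

**Lower bound.** A *nonadaptive protocol* chooses $M$ POVMs in advance and applies each to a separate copy. The POVMs may differ and may be chosen at random. Any estimator is allowed. Let $M^\star(R,\epsilon)$ be the least $M$ for which such a protocol, using POVMs of bond dimension at most $R$, has Frobenius error at most $\epsilon$ with probability at least $2/3$ on every state in $\mathbb S_r$.

**Theorem 2 (Sample complexity lower bound).** *There is a universal $c>0$ such that the following hold for all $R\ge1$ and $r\ge16$.*

*(i) If $\epsilon\le1/4$, then $M^\star(R,\epsilon)\gtrsim e^{cn/\sqrt R}/\epsilon^2$. This holds even if the state is promised to be a pure MPS of bond dimension at most four.*

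*(ii) If $\epsilon\le2^{-n/2}/4$, then $M^\star(R,\epsilon)\gtrsim e^{cn/\sqrt R}\,n\log n/\epsilon^2$.*

The proof is in Appendix D. Comparing the two theorems gives both thresholds.

**Corollary 1.** *Fix $d$ and $r\ge16$, and let $R=R(n)$.*

*(i) For fixed $\epsilon\le1/4$, $M^\star(R,\epsilon)$ is polynomially bounded in $n$ if and only if $R=\Omega(n^2/\log^2n)$.*

*(ii) The bound $M^\star(R,\epsilon)=O(n\log n/\epsilon^2)$ holds uniformly in $\epsilon\le1/4$ if and only if $R=\Omega(n^2)$.*

For example, measurement operators of bond dimension $n$ still require $e^{\Omega(\sqrt n)}$ copies.

**Trace distance.** If $\rho^\star$ has rank $s$, then $\hat\rho-\rho^\star$ is traceless and has at most $s$ negative eigenvalues. Thus $\|\hat\rho-\rho^\star\|_1\le2\sqrt s\,\|\hat\rho-\rho^\star\|_F$. The states in Theorem 2(i) are pure, and the trace norm dominates the Frobenius norm. The threshold in Corollary 1(i) therefore also governs tomography of pure MPSs in trace distance.

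## IV. Resources Required by the Measurement

**Quantum memory.** Consider a device with a $\chi$-dimensional quantum memory, reset to a pure state for each copy. It reads the qudits in order. At each step it applies an arbitrary instrument from the memory and the current qudit to the memory, and at the end it measures the memory. Its operations may depend on all earlier results for that copy.

Revealing the individual Kraus operators and refining the last measurement to rank one can only help the estimator. As in Section II, the refined POVM has bond dimension at most $\chi^2$. Since the sequential POVM is such a device, we obtain the following.

**Corollary 2.** *Fix $d$ and $r\ge16$. Polynomial sample complexity at fixed accuracy $\epsilon\le1/4$ is achievable if and only if the memory has at least $\log_2n-\log_2\log n-O(1)$ qubits. The rate $O(n\log n/\epsilon^2)$ is achievable at all accuracies if and only if it has at least $\log_2n-O(1)$ qubits.*

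By contrast, a constant number of memory qubits suffices to discriminate optimally between two *known* MPSs of fixed bond dimension [14].

**Circuit depth.** Consider a depth-$T$ circuit of nearest-neighbor two-qubit gates on a line, followed by rank-one single-qubit measurements. After merging consecutive gates on the same pair, each cut is crossed by at most $\lceil T/2\rceil$ gates. The POVM vectors then have bond dimension at most $2^{T+1}$. Polynomial sample complexity consequently requires $T\ge\log_2n-\log_2\log n-O(1)$.

**Classical shadows.** Suppose a nonadaptive protocol estimates the fidelity with a pure target, revealed after the measurements, to within $1/3$ with probability $2/3$. Taking $\theta=\pi$ in (14) below shows that it needs $\Omega(e^{cn/\sqrt R})$ copies. An unbiased estimator of each observable $O$ with variance $O(\|O\|_F^2)$, as in [5], [8], solves this task with a constant number of copies. Any measurement with that guarantee must therefore have $R=\Omega(n^2)$.

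## V. Conclusion

Restricting a nonadaptive measurement to bond dimension $R$ costs a factor $\exp(\Theta(n/\sqrt R))$ in MPO tomography, up to the polynomial factors stated above. States of constant bond dimension thus require measurements whose bond dimension is nearly quadratic in $n$. We have not determined the best constant in the exponent, the least $r$ for which the lower bound holds, or whether the factor $n\log n$ in Theorem 2(ii) persists at constant accuracy.

## References

[1] Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong, and Z. Zhu, "Sample-efficient quantum state tomography for structured quantum states in one dimension," arXiv:2410.02583.

[2] Z. Qin, C. Jameson, Z. Gong, M. B. Wakin, and Z. Zhu, "Quantum state tomography for matrix product density operators," *IEEE Trans. Inf. Theory* 70, 5030, 2024.

[3] C. Jameson, Z. Qin, A. Goldar, M. B. Wakin, Z. Zhu, and Z. Gong, "Optimal quantum state tomography with local informationally complete measurements," arXiv:2408.07115.

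[4] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.* 33, 2295, 2011.

[5] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nat. Phys.* 16, 1050, 2020.

[6] C. Bertoni *et al.*, "Shallow shadows: Expectation estimation using low-depth random Clifford circuits," *Phys. Rev. Lett.* 133, 020602, 2024.

[7] T. Schuster, J. Haferkamp, and H.-Y. Huang, "Random unitaries in extremely low depth," arXiv:2407.07754.

[8] G. Cho, C. Oh, and D. Kim, "Quantum state learning beyond approximate unitary designs," arXiv:2609.39994.

[9] G. Lami, J. De Nardis, and X. Turkeshi, "Anticoncentration and state design of random tensor networks," *Phys. Rev. Lett.* 134, 010401, 2025.

[10] A. Ambainis and J. Emerson, "Quantum $t$-designs: $t$-wise independence in the quantum world," *Proc. IEEE Conf. Computational Complexity*, 2007.

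[11] C. Lancien and A. Winter, "Distinguishing multi-partite states by local measurements," *Commun. Math. Phys.* 323, 555, 2013.

[12] A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão, "Random quantum circuits anticoncentrate in log depth," *PRX Quantum* 3, 010333, 2022.

[13] C. Schön, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, "Sequential generation of entangled multiqubit states," *Phys. Rev. Lett.* 95, 110503, 2005.

[14] R. Blume-Kohout, S. Croke, and M. Zwolak, "Ideal state discrimination with an $O(1)$-qubit quantum computer," arXiv:1201.6625.

[15] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.* 13, 768, 1985.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.* 18, 131, 1995.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

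[18] L. Fidkowski, J. Haah, and M. B. Hastings, "How dynamical quantum memories forget," *Quantum* 5, 382, 2021.

## Appendix A. Proof of Lemma 1

We first analyze one step. Let $q=d\chi$, and let $\Delta$ be Hermitian on $\mathbb C^q\otimes\mathcal H$ with $\|\Delta\|_F=1$. Let $P$ be a rank-$\chi$ projector on $\mathbb C^q$ conjugated by a 4-design unitary. We also write $P$ for $P\otimes I$. We claim that

$$d\,\mathbb E\|P\Delta P\|_F\ge e^{-24/\chi}.\tag{4}$$

Put $f=\|P\Delta P\|_F^2$ and $\nu=(\mathbb Ef^2)^{1/2}/\mathbb Ef\ge1$. Hölder's inequality gives $\mathbb E\sqrt f\ge(\mathbb Ef)^{1/2}/\nu$. The right side involves only moments of the unitary up to order four, so we may compute it under Haar measure.

We have $\mathbb E[P\otimes P]=\alpha I+\beta\mathbb F$, where

$$\alpha=\frac{\chi(\chi q-1)}{q(q^2-1)},\qquad\beta=\frac{\chi(q-\chi)}{q(q^2-1)} .$$

Therefore $\mathbb Ef=\alpha+\beta\|\operatorname{tr}_{\mathbb C^q}\Delta\|_F^2$, and

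$$d^2\,\mathbb Ef\ge\frac{q^2-d}{q^2-1}\ge1-\frac1{2\chi}\ge\frac12 .\tag{5}$$

Let $h=\|\Delta P\|_F^2=\operatorname{tr}(P\operatorname{tr}_{\mathcal H}\Delta^2)$. Since $\operatorname{tr}_{\mathcal H}\Delta^2$ is a density matrix,

$$\mathbb Eh^2\le\alpha+\beta=\frac{\chi(\chi+1)}{q(q+1)}\le\frac2{d^2}.$$

Set $Z=\operatorname{tr}_{\mathcal H}(\Delta P\Delta)$. Along $P\mapsto e^{\mathrm itH}Pe^{-\mathrm itH}$, the derivative of $f$ at zero is $2\mathrm i\operatorname{tr}(H[P,Z])$. Partial trace contracts the trace norm, so

$$\|\nabla f\|_F^2=8\|(I-P)ZP\|_F^2\le8\|(I-P)\Delta P\cdot P\Delta P\|_1^2\le8hf .$$

By Lemma 4, Cauchy–Schwarz and (5),

$$\operatorname{Var}f\le\frac{8\sqrt2}{\chi d^2}(\mathbb Ef^2)^{1/2}\le\frac{23}{\chi}\,\mathbb Ef\,(\mathbb Ef^2)^{1/2}.$$

Thus $\nu^2-1\le23\nu/\chi$, which gives $\nu\le1+23/\chi$. Together with (5) and $1-1/(2\chi)\ge e^{-1/\chi}$, this proves (4).

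Now start from $\Delta_0=e_1e_1^\dagger\otimes\Delta$. Obtain $\Delta_j$ from $\Delta_{j-1}$ by conjugating with $(I\otimes e_{x_j}^\dagger)U_j$. By (4),

$$\mathbb E_{U_j}\sum_{x_j}\|\Delta_j\|_F\ge e^{-24/\chi}\|\Delta_{j-1}\|_F .$$

The final measurement loses at most a factor $e^{-24}$, by (4) with $(d,\chi)$ replaced by $(\chi,1)$. It loses nothing if $\chi=1$. The operator that remains is the scalar $w^\dagger\Delta w$, and $\|\mathcal A(\Delta)\|_1=\mathbb E_U\sum_x|w^\dagger\Delta w|$. Multiplying the bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 2

### A. The random vector

Set

$$\gamma=10^{-20},\qquad\kappa=\lceil2\sqrt R\,\rceil,\qquad\ell=\lfloor\log_{12}\kappa\rfloor,\qquad\delta=\frac{\gamma(\ell+1)}{\kappa}.$$

Let $N$ be the least power of two with $N\ge\kappa/\gamma$, and let $L=\log_2N+\ell$. Then

$$\kappa\le3\sqrt R,\qquad6^\ell\delta\le\gamma,\qquad L\le73(\ell+1).\tag{6}$$

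A *window* consists of $L$ consecutive qubits, identified with $\mathbb C^N\otimes(\mathbb C^2)^{\otimes\ell}$. On a window we take $a=h\otimes g$ with $g=g_1\otimes\cdots\otimes g_\ell$, where all factors are independent.

- With probability $1/2$, $h=e_x$ for a uniform $x\in[N]$. Otherwise $h=h_{xy\omega}:=(e_x+\omega e_y)/\sqrt2$, for a uniform pair $x\ne y$ and a uniform fourth root of unity $\omega$.
- Each $g_i$ is uniform among the six Pauli eigenvectors.

This vector has bond dimension at most two. In each of the two cases, $\mathbb E\,aa^\dagger=2^{-L}I$. Also $\mathbb E(g_ig_i^\dagger)^{\otimes2}=(I+\mathbb F)/6$.

### B. Contraction in one window

For $0\le j\le\ell$, *cut $j$* is the cut immediately after $\mathbb C^N\otimes(\mathbb C^2)^{\otimes j}$.

**Lemma 3.** *Let $X$ act on a window tensored with a finite-dimensional space $\mathcal H$. Suppose its operator Schmidt rank is at most $R$ across each of the cuts $0,\dots,\ell$. For independent window vectors $a,b$,*

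$$2^L\,\mathbb E\|(a^\dagger\otimes I)X(b\otimes I)\|_1\le(1-\delta)\|X\|_1 .$$

*Proof.* Normalize $\|X\|_1=1$, and suppose the left side exceeds $1-\delta$. We will find a cut with rank greater than $R$.

Let $\tau$ denote the normalized trace on square matrices of any size. Write $|B|_1=\tau\big((B^\dagger B)^{1/2}\big)$ and $|B|_2=\tau(B^\dagger B)^{1/2}$, so that $|B|_1\le|B|_2$.

**Step 1: Reduction to isometries.** Take a singular value decomposition $X=V\Sigma V'^\dagger$, with singular values $\sigma_1\ge\dots\ge\sigma_s>0$. Put $\sigma_{s+1}=0$ and $\lambda_t=t(\sigma_t-\sigma_{t+1})$. Then $\lambda$ is a probability distribution on $[s]$, and $\Sigma=\sum_t\lambda_t\Pi_t/t$, where $\Pi_t$ projects onto the first $t$ coordinates.

For a vector $u$ on the space to the left of cut $j$, define

$$V_u=\sqrt{N2^j}\,(u^\dagger\otimes I)V,$$

and define $V'_u$ in the same way. Let $G_t(a)$ be the leading $t\times t$ block of $V_a^\dagger V_a$. Its mean is $I$. Since $\mathbb E\,V_b'^\dagger V_b'=I$, concavity of $\operatorname{tr}\sqrt{\cdot}$ gives

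$$\mathbb E_b\|V_a\Pi_tV_b'^\dagger\|_1=\mathbb E_b\operatorname{tr}\sqrt{V_a\Pi_tV_b'^\dagger V_b'\Pi_tV_a^\dagger}\le\operatorname{tr}\sqrt{G_t(a)} .$$

Define $Y_t(a)=\sqrt{G_t(a)}-I$ and

$$\delta_t=1-\mathbb E\,\tau\big(\sqrt{G_t(a)}\big)=\tfrac12\,\mathbb E|Y_t(a)|_2^2 .$$

Our supposition reads $\mathbb E\|V_a\Sigma V_b'^\dagger\|_1>1-\delta$. The triangle inequality therefore yields

$$\sum_t\lambda_t\delta_t\le\delta .\tag{7}$$

In Steps 2–4 we fix $t$, keep only the first $t$ columns of $V$, and write $G,Y$ for $G_t,Y_t$. Conditioned on either case for $h$, the mean of $|Y(a)|_2^2$ is at most $4\delta_t$.

**Step 2: Truncation.** For $x\in[N]$, consider all eigenvectors of $G(e_x\otimes g)$ with eigenvalue greater than $4$, as $g$ ranges over its $6^\ell$ values. Let $C_x$ project onto the orthogonal complement of their span. Each $g$ contributes a space of dimension at most $t|Y(e_x\otimes g)|_2^2$. Hence

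$$\mathbb E_x\,\tau(I-C_x)\le4\cdot6^\ell\delta_t,\qquad\|V_{e_x\otimes g}C_x\|\le2\quad\text{for all }x,g.\tag{8}$$

Put $B_{xy}(g)=C_xV_{e_x\otimes g}^\dagger V_{e_y\otimes g}C_y$, so that $\|B_{xy}(g)\|\le4$. For $x\neq y$ we have $e_xe_y^\dagger=\frac12\sum_\omega\omega\,h_{xy\omega}h_{xy\omega}^\dagger$. Writing $Y_\omega=Y(h_{xy\omega}\otimes g)$ and using $\sum_\omega\omega=0$, we get

$$V_{e_x\otimes g}^\dagger V_{e_y\otimes g}=\sum_\omega\omega\big(Y_\omega+\tfrac12Y_\omega^2\big).$$

Let $B=B_{xy}(g)$ and $\mu^2=\frac14\sum_\omega|Y_\omega|_2^2$. Because $C_x$ and $C_y$ are projectors,

$$|B|_2^2=\tau\big(B^\dagger V_{e_x\otimes g}^\dagger V_{e_y\otimes g}\big)\le4|B|_2\,\mu+8\mu^2 .$$

It follows that $|B|_2^2\le32\mu^2$. For independent uniform $x,y$, the event $x=y$ has probability $1/N$. Thus

$$\mathbb E_{x,y,g}|B_{xy}(g)|_2^2\le128\delta_t+16/N .\tag{9}$$

**Step 3: Adding the contributions of the cuts.** Define a matrix $Z$ on $\mathbb C^N\otimes\mathbb C^t\otimes(\mathbb C^2)^{\otimes\ell}$ by its $t\times t$ blocks

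$$Z_{(x,i),(y,i')}=C_xV^\dagger\big(e_xe_y^\dagger\otimes e_ie_{i'}^\dagger\otimes I\big)VC_y,\qquad i,i'\in\{0,1\}^\ell .$$

It is a Gram matrix, and hence PSD. For $S\subseteq[\ell]$, let $Z_S$ be its partial trace over those of the $\ell$ qubits that lie outside $S$. Put $\pi(S)=\|Z_S\|_F^2/t$.

The matrix $B_{xy}(g)$ is $N2^\ell$ times block $(x,y)$ of $(I\otimes\bar g)^\dagger Z(I\otimes\bar g)$. The second moment of the $g_i$ therefore gives

$$\mathbb E_{x,y,g}|B_{xy}(g)|_2^2=(2/3)^\ell\sum_{S\subseteq[\ell]}\pi(S).\tag{10}$$

A PSD matrix $H$ with a $2\times2$ block structure satisfies $\|H_{01}\|_F^2\le\|H_{00}\|_F\|H_{11}\|_F$ and $\operatorname{tr}(H_{00}H_{11})\ge0$. Consequently,

$$\tfrac12\|H_{00}+H_{11}\|_F^2\le\|H\|_F^2\le2\|H_{00}+H_{11}\|_F^2 .$$

Adding or removing one qubit thus changes $\pi$ by a factor of at most two. In particular, $\pi(S)\ge2^{-|S\triangle[j]|}\pi([j])$.

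Let $\mathcal S_j$ consist of the sets $S$ for which $j$ is the unique minimizer of $i\mapsto|S\triangle[i]|$ on $\{0,\dots,\ell\}$. These families are disjoint. The weights $(2/3)^\ell2^{-|S\triangle[j]|}$ are the law of the set obtained from $[j]$ by changing each membership independently with probability $1/3$.

Under this law, as $i$ moves away from $j$ in either direction, $|S\triangle[i]|-|S\triangle[j]|$ is a $\pm1$ random walk with upward probability $2/3$. Such a walk is positive at all positive times with probability $1/3$. The two directions are independent, so $\mathcal S_j$ has probability at least $1/9$. Combining this with (9) and (10) gives

$$\sum_{j=0}^{\ell}\pi([j])\le1152\,\delta_t+144/N .\tag{11}$$

**Step 4: A nearly orthonormal family.** Choose $j$ uniformly in $\{0,\dots,\ell\}$. Given $j$, draw $u_1,\dots,u_\kappa$ independently, each distributed as $e_x\otimes g_1\otimes\cdots\otimes g_j$ with $x$ uniform. Let $x_k$ be the label of $u_k$. Define the $\kappa t\times\kappa t$ matrices

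$$\Gamma_t=\big[V_{u_k}^\dagger V_{u_l}\big]_{k,l},\qquad C=\bigoplus_kC_{x_k}.$$

We bound $\mathbb E|\Gamma_t-I|_1$ in three parts. Put $\xi_t=4\cdot6^\ell\delta_t+4\sqrt{\delta_t}$.

First, $V_{u_k}^\dagger V_{u_k}$ is the average of $G(e_{x_k}\otimes g)$ over $g_{j+1},\dots,g_\ell$. Convexity, the identity $G-I=Y(\sqrt G+I)$, and Cauchy–Schwarz give

$$\mathbb E|V_{u_k}^\dagger V_{u_k}-I|_1\le4\sqrt{\delta_t}.$$

By (8), the block diagonal part of $C\Gamma_tC$ is therefore within $\xi_t$ of $I$ in expected $|\cdot|_1$ norm.

Second, the same two estimates give $\mathbb E\,\tau((I-C)\Gamma_t)\le\xi_t$. Since $\mathbb E\,\tau(\Gamma_t)=1$,

$$\mathbb E|\Gamma_t-C\Gamma_tC|_1\le2\,\mathbb E\sqrt{\tau(\Gamma_t)\,\tau((I-C)\Gamma_t)}\le2\sqrt{\xi_t}.$$

Third, for $k\ne l$, independence and $\mathbb E\,g_ig_i^\dagger=I/2$ give

$$\mathbb E\big[\,|C_{x_k}V_{u_k}^\dagger V_{u_l}C_{x_l}|_2^2\ \big|\ j\,\big]=\pi([j]).$$

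Given $j$, the off-diagonal part of $C\Gamma_tC$ thus has mean squared $|\cdot|_2$ norm $(\kappa-1)\pi([j])$. Averaging over $j$ with (11) and adding the three parts,

$$\mathbb E|\Gamma_t-I|_1\le\xi_t+2\sqrt{\xi_t}+\sqrt{\frac{\kappa\,(1152\,\delta_t+144/N)}{\ell+1}} .$$

The right side is increasing and concave in $\delta_t$. We use the same $j,u_1,\dots,u_\kappa$ for all $t$. By (6), (7) and $N\ge\kappa/\gamma$,

$$\mathbb E\sum_t\lambda_t|\Gamma_t-I|_1\le8\gamma^{1/2}+2\sqrt8\,\gamma^{1/4}+36\gamma^{1/2}\le50\gamma^{1/4}.$$

By symmetry, the same bound holds for the matrices $\Gamma'_t$ built from $V'$. We can therefore fix $j,u_1,\dots,u_\kappa$ such that

$$\sum_t\lambda_t\big(|\Gamma_t-I|_1+|\Gamma_t'-I|_1\big)\le10^{-3}.\tag{12}$$

**Step 5: Recombining the singular values.** Restore all $s$ columns of $V$, and let $W=[V_{u_1}\ \cdots\ V_{u_\kappa}]$. Index its columns by $(i,k)\in[s]\times[\kappa]$ and order them lexicographically. Then each $\Gamma_t$ is, up to this reordering, a leading principal submatrix of $W^\dagger W$. Let $\Omega$ be diagonal with entry $\sigma_i/\kappa$ at $(i,k)$. Its trace is one.

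Take the Cholesky factorization $W^\dagger W+\frac1{100}I=T^\dagger T$, with $T$ upper triangular and of positive diagonal. For each column index $p$, the inequality $T_{pp}\ge1+\log T_{pp}$ gives

$$\|(T-I)e_p\|_2^2\le(T^\dagger T)_{pp}-1-\log T_{pp}^2 .$$

The product of the first $\kappa t$ numbers $T_{pp}^2$ is $\det(\Gamma_t+\frac1{100}I)$. With $\phi(y)=y-1-\log y$, summing against the weights $\Omega_{pp}$ yields

$$\|(T-I)\Omega^{1/2}\|_F^2\le\sum_t\lambda_t\,\tau\Big(\phi\big(\Gamma_t+\tfrac1{100}I\big)\Big).$$

We have $\phi(y+\frac1{100})\le\frac1{100}+5|y-1|$ for $y\ge0$. This is immediate for $y\ge1$, and follows from convexity on $[0,1]$. By (12), the last sum is at most $0.015$.

Put $J=(T^\dagger)^{-1}W^\dagger$. Then $T-JW=\frac1{100}(T^\dagger)^{-1}$, which has spectral norm at most $1/10$. Hence $P=JW\Omega^{1/2}$ satisfies

$$\|P-\Omega^{1/2}\|_F\le\sqrt{0.015}+0.1<\tfrac14 .$$

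The same construction for $V'$ gives $P'=J'W'\Omega^{1/2}$ with the same bound.

**Step 6: The rank contradiction.** Regard $P$ and $P'$ as $\kappa\times\kappa$ arrays of $s\times s$ blocks. Then $P_{pk}=\kappa^{-1/2}J_pV_{u_k}\Sigma^{1/2}$, where $J_p$ is the $p$-th block row of $J$. Define a $\kappa^2\times\kappa^2$ matrix by

$$\Theta_{(k,l),(p,q)}=\operatorname{tr}\big(P_{pk}P_{ql}'^\dagger\big)=\frac{N2^j}{\kappa}\operatorname{tr}\big(J_p(u_k^\dagger\otimes I)X(u_l\otimes I)J_q'^\dagger\big).$$

Across cut $j$, the operator $X$ is a sum of at most $R$ tensor products. Each contributes a matrix of rank at most one to $\Theta$, so $\operatorname{rank}\Theta\le R$.

The map $(P,P')\mapsto\Theta$ is sesquilinear, and $\|\Theta\|_F\le\|P\|_F\|P'\|_F$ by Cauchy–Schwarz. It sends $(\Omega^{1/2},\Omega^{1/2})$ to $I_{\kappa^2}/\kappa$. Therefore

$$\|\Theta-I_{\kappa^2}/\kappa\|_F\le(5/4)^2-1=9/16 .$$

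By the Eckart–Young theorem, every matrix of rank at most $R$ is at distance at least $\sqrt{1-R/\kappa^2}\ge\sqrt3/2$ from $I_{\kappa^2}/\kappa$. This contradiction proves Lemma 3. ∎

### C. Proof of Lemma 2

Divide the $m$ qubits into $\lfloor m/L\rfloor$ windows and $m'<L$ remaining qubits. Let $a$ be the product of independent window vectors and a uniform basis vector on the remainder.

Contracting the first window with fixed vectors leaves an operator of bond dimension at most $R$. We may therefore apply Lemma 3 to the windows in succession. Any operator $X'$ on the remainder satisfies $2^{m'}\mathbb E|X'_{xy}|\le\|X'\|_F\le\|X'\|_1$. By (6),

$$2^m\,\mathbb E|a^\dagger Xb|\le(1-\delta)^{\lfloor m/L\rfloor}\|X\|_1\le2\exp\Big(-\frac{\gamma m}{219\sqrt R}\Big)\|X\|_1 .\qquad∎$$

## Appendix C. Proof of Theorem 1

By (1), a pair $\rho,\sigma\in\mathbb S_r$ can be described by $p=4nd^2r^2$ real parameters. For each $k$, the quantity $\operatorname{Re}\operatorname{tr}A_k(\rho-\sigma)$ is a polynomial of degree at most $n$ in them. If $\mathcal Y$ shatters $v\ge p$ outcomes, Lemma 5(i) gives $2^v\le(8env/p)^p$, and hence $v\le2p\log_2(8en)$. Thus $\mathcal Y$ has VC dimension $O(nd^2r^2\log n)$.

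Let $\zeta$ be the value of the objective in (3) at $\rho^\star$. By Lemma 5(ii), $\zeta\lesssim\sqrt{nd^2r^2\log n/M}$ with the stated probability. The value at $\hat\rho$ is at most $\zeta$. Taking $Y=\{k:\operatorname{tr}A_k(\hat\rho-\rho^\star)>0\}\in\mathcal Y$ gives

$$\|\mathcal A(\hat\rho-\rho^\star)\|_1=2\sum_{k\in Y}\operatorname{tr}A_k(\hat\rho-\rho^\star)\le4\zeta .$$

Lemma 1 and $\chi\ge\sqrt R/2$ complete the proof. ∎

## Appendix D. Proof of Theorem 2

We may assume $d=2$. Indeed, we can use states supported on two levels of each qudit, and compressing the POVMs to those levels does not increase their bond dimension. For a randomized protocol, all bounds below are also averaged over its choice of POVMs.

Put $m=n-1$ and $\eta=2e^{-c_0m/\sqrt R}$. For vectors $a,b$ on $m$ qubits, write $u=e_0\otimes a$ and $v=e_1\otimes b$. For a POVM element $A$, let $A^{00},A^{01}$ be its blocks with respect to the first qubit. They have bond dimension at most $R$. Positivity gives $\|A^{00}\|_1\le\operatorname{tr}A$ and $\|A^{01}\|_1\le\frac12\operatorname{tr}A$.

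**Part (i).** Draw $a,b$ as in Lemma 2, and let

$$\psi_\theta=(u+e^{\mathrm i\theta}v)/\sqrt2 .$$

This vector has bond dimension at most four, so $\psi_\theta\psi_\theta^\dagger\in\mathbb S_{16}$. For one POVM put $z_k=u^\dagger A_kv=a^\dagger A_k^{01}b$. Since $\sum_k\operatorname{tr}A_k=2^n$, Lemma 2 gives

$$\mathbb E\sum_k|z_k|\le\eta .\tag{13}$$

The outcome probabilities have the form $p_k(\theta)=\alpha_k+|z_k|\cos(\theta+\theta_k)$ with $\alpha_k\ge|z_k|$. Differentiation shows that $\sqrt{p_k}$ is Lipschitz with constant $\sqrt{|z_k|/2}$. The case $\alpha_k=|z_k|$ follows by continuity. Thus

$$\sum_k\Big(\sqrt{p_k(\theta)}-\sqrt{p_k(0)}\Big)^2\le\frac{\theta^2}2\sum_k|z_k| .$$

This squared Hellinger distance is subadditive over independent copies and bounds the squared total variation distance. Distinguishing $\psi_0$ from $\psi_\theta$ with probability $2/3$ requires total variation at least $1/3$. If the data allow this for every $a,b$, then averaging and (13) give

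$$\frac19\le\frac{M\theta^2\eta}{2}.\tag{14}$$

For $\theta=4\epsilon$, the two density matrices are at Frobenius distance $\sqrt2\sin2\epsilon>2\epsilon$, so an $\epsilon$-accurate estimator distinguishes them. Hence $M\ge1/(72\eta\epsilon^2)$.

**Part (ii).** Draw $a$ as in Lemma 2. Independently, let $b$ now be a product of $m$ Haar random unit vectors in $\mathbb C^2$. With $D=2^n$, define

$$\rho_a=\tfrac12uu^\dagger+\frac I{2D},\qquad\rho_{a,b}=\rho_a+2\epsilon(uv^\dagger+vu^\dagger).$$

These are density matrices because $\epsilon\le1/(4\sqrt D)$. Their bond dimension is at most $4+1+2+2=9$.

We first bound the information in one copy. Write a nonzero POVM element as $tA$ with $\operatorname{tr}A=1$. Put $\varphi_a=\sqrt D\,A^{1/2}u$. The probability of this outcome under $\rho_a$ is $t(1+\|\varphi_a\|_2^2)/(2D)$. Under $\rho_{a,b}$ it changes by at most $4\epsilon t|u^\dagger Av|$. Since $\mathbb E_b\,vv^\dagger\preceq2I/D$, its mean contribution to the chi-square divergence is at most

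$$\frac{64\epsilon^2t}{D}\operatorname{tr}(AH),\qquad H:=\mathbb E_a\frac{\varphi_a\varphi_a^\dagger}{1+\|\varphi_a\|_2^2}.$$

For an independent copy $a'$ of $a$, Lemma 2 gives

$$\|H\|_F^2=\mathbb E\frac{|\varphi_a^\dagger\varphi_{a'}|^2}{(1+\|\varphi_a\|_2^2)(1+\|\varphi_{a'}\|_2^2)}\le\mathbb E|\varphi_a^\dagger\varphi_{a'}|=D\,\mathbb E|a^\dagger A^{00}a'|\le2\eta .$$

Thus $\operatorname{tr}(AH)\le\sqrt{2\eta}$. Let $\mathsf P$ be the joint law of $a$, $b$ and the data when the state is $\rho_{a,b}$. Let $\mathsf Q$ be their law when the state is $\rho_a$. The traces $t$ sum to $D$, and relative entropy is at most the chi-square divergence. Therefore

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le64M\epsilon^2\sqrt{2\eta}.\tag{15}$$

The event $\|\hat\rho-\rho_{a,b}\|_F\le\epsilon$ has probability at least $2/3$ under $\mathsf P$. Under $\mathsf Q$, the vector $b$ is independent of $(a,\hat\rho)$. For fixed $(a,\hat\rho)$, any two vectors $b,b'$ in the event satisfy $\|b-b'\|_2^2\le1/2$, and so $|b^\dagger b'|^2\ge9/16>1/e$.

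For fixed $b'$, the variable $-\log|b^\dagger b'|^2$ is a sum of $m$ independent standard exponentials. It is at most one with probability at most $1/m!$. The event thus has probability at most $1/m!$ under $\mathsf Q$. Data processing gives

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\ge\tfrac23\log m!-\log2\gtrsim n\log n .$$

With (15), this proves part (ii). Both parts hold with $c=c_0/4$. ∎

## Appendix E. Auxiliary Materials

**Lemma 4 (Poincaré inequality).** *For a smooth real function $f$ on the unitary group $U(q)$, with Haar measure and the Frobenius metric, $\operatorname{Var}f\le q^{-1}\,\mathbb E\|\nabla f\|_F^2$.*

*Proof.* By the Peter–Weyl theorem and the Casimir formula, the eigenvalues of the negative Laplacian are

$$\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$$

for integer sequences $\lambda_1\ge\dots\ge\lambda_q$. The zero sequence corresponds to the constants. For a nonzero constant sequence, the first sum is at least $q$. For a nonconstant sequence, the two sums are at least $1$ and $q-1$. The spectral gap is therefore at least $q$. ∎

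**Lemma 5.**

*(i) (Warren's bound; see [16].) For $v\ge p$, a list of $v$ real polynomials of degree at most $n$ in $p$ variables has at most $(8env/p)^p$ sign patterns in $\{-,0,+\}^v$.*

*(ii) ([17, Theorem 8.3.23] and the bounded differences inequality.) Consider a family of sets of VC dimension at most $v\ge1$, and $M$ independent samples from a distribution. For every $x>0$, with probability at least $1-e^{-x}$, the empirical and true probabilities of all sets in the family differ by $O(\sqrt{(v+x)/M})$.*
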